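\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,float}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}

\title{Multi-stratum factorial designs and Euler's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em multi-stratum factorial design} lays out a replicated full factorial on plots that are classified by several crossed or nested blocking factors, so that each main effect is estimated in a prescribed stratum. No condition is placed on interactions. Regular row-column designs, split-plot designs and strip-plot designs are examples.

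Counting gives two necessary divisibility conditions, one of them of Hall type. We show that they are sufficient, on any poset block structure and for any mixture of levels, whenever a certain graph associated with the blocking factors of size $2$ modulo $4$ is a forest. We then show that they are sufficient for all designs whose treatment factors have $q$ levels if and only if $q\not\equiv 2\pmod 4$. The same holds if it is the blocking factors that are required to have $q$ levels. Thus the condition that Euler wrongly conjectured for orthogonal Latin squares becomes the correct one when the block structure is unrestricted. For regular row-column designs, Rahim and Cavenagh (2021) found exceptions only at $q=2$ and $q=6$.

When $q$ is twice a power of an odd prime, we also give counterexamples in which all treatment and blocking factors have $q$ levels.
\end{abstract}

{\bf Keywords}: Factorial design, stratum, poset block structure, design key, row-column design, orthogonal Latin squares, Euler's conjecture.

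\section{Introduction}

Throughout, $[q]$ denotes the set $\{0,1,\dots,q-1\}$. Suppose that a plant trial has two growth chambers, each holding a $2\times4$ grid of pots, and four treatment factors with two levels each. Temperature can be set only for a whole chamber and lighting only for a whole row. Variety and fertilizer can change from pot to pot. Table~\ref{tab:example} gives a possible layout, with the four factors listed in this order.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|cccc|}\hline
0000&0001&0010&0011\\
0111&0110&0101&0100\\ \hline
\end{tabular}\qquad
\begin{tabular}{|cccc|}\hline
1000&1001&1010&1011\\
1111&1110&1101&1100\\ \hline
\end{tabular}
\caption{A $2^4$ factorial with main effects in three different strata.}
\label{tab:example}
\end{table}

Every treatment combination is used once. Temperatures are compared between chambers, and lighting levels between the rows of a chamber. Variety and fertilizer are balanced in every row and column, so their main effects are free of all the blocking. We ask when a list of requirements of this kind can be met.

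Formally, let $I$ be a finite partially ordered set of {\em blocking factors}, where $i<i'$ means that $i$ is nested in $i'$. Factor $i$ has $n_i\ge2$ levels, and the set of {\em plots} is $\Omega=\prod_{i\in I}[n_i]$. A {\em line in direction $i$} is a set of $n_i$ plots that agree in every coordinate except $i$. The {\em strata} correspond to the upward-closed sets $S\subseteq I$ \cite{BPRS}. The stratum of $S$ consists of the real functions on $\Omega$ that depend only on the coordinates in $S$ and sum to zero on every line whose direction is minimal in $S$. If $I$ is an antichain, the blocking factors are {\em crossed}.

A {\em specification} consists of such a block structure and $k$ {\em treatment factors}. The $j$th treatment factor is given a number of levels $q_j\ge2$ and a non-empty upward-closed set $S_j$, which we call its stratum. Let $B_j$ be the set of minimal elements of $S_j$. A {\em design} for the specification is a list of maps $F_j:\Omega\to[q_j]$ such that:
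\begin{enumerate}
\item[(D1)] $F_j$ depends only on the coordinates in $S_j$;
\item[(D2)] $F_j$ is {\em regular} in each direction $i\in B_j$, that is, it takes all its values equally often on each line in direction $i$;
\item[(D3)] $(F_1,\dots,F_k)$ takes all values in $\prod_j[q_j]$ equally often.
\end{enumerate}
Conditions (D1) and (D2) say that the main effect of $F_j$ lies in the stratum of $S_j$. Condition (D3) says that the treatments form a replicated full factorial. The following conditions are therefore necessary:
\begin{enumerate}
\item[(A1)] $q_j$ divides $n_i$ whenever $i\in B_j$;
\item[(A2)] $\prod_{j\in J}q_j$ divides $\prod_{i\in S(J)}n_i$ for every set $J$ of treatment factors, where $S(J)=\bigcup_{j\in J}S_j$.
\end{enumerate}
A specification that satisfies both is {\em admissible}.

Block structures and their strata go back to Nelder \cite{Nelder}. The usual way to place a factorial on them is Patterson's design key, which makes each treatment factor a linear function of the plot coordinates \cite{Patterson,PB}. Cheng and Tsai give criteria for choosing multi-stratum designs \cite{CT11} and templates for their keys \cite{CT13}. Bingham et al.\ \cite{Bingham} treat several levels of randomization, and Kobilinsky, Monod and Bailey \cite{KMB} search for keys by computer. These methods construct designs, but the failure to find a key does not show that no design exists. Outside statistics, Gadouleau \cite{Gadouleau} gives a matching criterion for a permutation of $[q]^k$ to exist with prescribed dependence of its coordinates. His problem has no counterpart of (D2).

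With two crossed blocking factors, and with $q_j=q$ and $S_j=I$ for all $j$, a design is a {\em regular row-column factorial design}. Extending work of Godolphin \cite{Godolphin}, Rahim and Cavenagh settled this case. (Their later paper \cite{RC2} also keeps interactions clear of rows and columns.)

\begin{theorem}[\cite{RC}]\label{thm:RC}
For $m\le n$, an admissible specification for a regular $m\times n$ row-column factorial design $q^k$ has no design in exactly two cases: $k=q=m=2$ with $n\equiv2\pmod4$, and $k=2$ with $q=m=n=6$.
\end{theorem}

Our first result applies to every block structure. Call a pair $(j,i)$ {\em critical} if $i\in B_j$, $q_j$ is even and $n_i\equiv2\pmod4$. The critical pairs are the edges of a bipartite graph between treatment factors and blocking factors, the {\em critical graph}.

\begin{theorem}\label{thm:forest}
A specification whose critical graph is a forest has a design if and only if it is admissible.
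\end{theorem}

In the setting of Theorem~\ref{thm:RC}, the critical graph of an admissible specification has a cycle only when $k=2$ and $q\equiv m\equiv n\equiv2\pmod4$. So Theorem~\ref{thm:forest} contains every case of Theorem~\ref{thm:RC} with $k\ge3$.

The case $k=2$, $m=n=q$ asks for two orthogonal Latin squares of order $q$. Euler conjectured that these exist if and only if $q\not\equiv2\pmod4$. Bose, Shrikhande and Parker \cite{BSP} showed that only $q=2$ and $q=6$ fail. This and Theorem~\ref{thm:RC} suggest that cycles in the critical graph should do no harm once $q$ is large. Our main result shows that, on the contrary, every one of Euler's orders is exceptional.

\begin{theorem}\label{thm:main}
For an integer $q\ge2$, the following are equivalent.
\begin{enumerate}
\item[i.] Every admissible specification whose treatment factors all have $q$ levels has a design.
\item[ii.] Every admissible specification whose blocking factors all have $q$ levels has a design.
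\item[iii.] $q\not\equiv2\pmod4$.
\end{enumerate}
\end{theorem}

For $q\equiv2\pmod4$ and $q\ge6$, our counterexample to (i) has blocking factors with $q$, $2q$ and $q^2/2$ levels. Our counterexample to (ii) has treatment factors with $2$ and $q/2$ levels. Each has $O(q^2\log^2q)$ crossed blocking factors. The proofs exclude all designs, whether or not they come from a key. The next result shows that a counterexample of the second kind has to grow with $q$.

\begin{theorem}\label{thm:few}
Let $q\equiv2\pmod4$. Suppose that an admissible specification has fewer than $q/2$ blocking factors, each with $q$ levels, and that each $q_j$ is odd or equal to $2$. Then it has a design.
\end{theorem}

For infinitely many of Euler's orders there is also a counterexample made of Latin squares alone. Take $k$ crossed blocking factors in cyclic order, and one treatment factor for each consecutive pair, all with $q$ levels. A design is then a list of Latin squares $L_1,\dots,L_k$ of order $q$ for which
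\begin{equation}\label{eq:cycle}
(x_1,\dots,x_k)\mapsto\bigl(L_1(x_1,x_2),L_2(x_2,x_3),\dots,L_k(x_k,x_1)\bigr)
\end{equation}
is a permutation of $[q]^k$. Euler's problem is the case $k=2$. By Theorem~\ref{thm:forest}, such squares exist for all $k\ge2$ when $q\not\equiv2\pmod4$.

\begin{theorem}\label{thm:cycle}
Let $q=2p^a$, where $p$ is an odd prime and $a\ge1$, and let $k\ge q^2$. Then there are no Latin squares $L_1,\dots,L_k$ of order $q$ for which \eqref{eq:cycle} is a permutation.
\end{theorem}

We do not know whether every $q\equiv2\pmod4$ has a counterexample in which all factors of both kinds have $q$ levels. The first undecided value is $q=30$.

Section~\ref{sec:keys} proves Theorem~\ref{thm:forest} using finite fields. Section~\ref{sec:parity} gives two parity lemmas and proves Theorem~\ref{thm:cycle}. Section~\ref{sec:few} proves Theorem~\ref{thm:few}, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}. The last step of that proof is the argument by which Akrami et al.\ \cite{Akrami} bound the rainbow cycle number, a parameter introduced in the study of fair division \cite{CGMMM}.

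\section{Prime power constructions}\label{sec:keys}

In this section we build a design key one prime at a time. Fix an admissible specification and a prime $p$. Let $p^{a_j}$ and $p^{b_i}$ be the largest powers of $p$ dividing $q_j$ and $n_i$. Consider matrices $K$ over $\F_p$ made of blocks $K_{ji}$ of size $a_j\times b_i$, where empty blocks are allowed. We call $K$ a {\em $p$-key} if:
\begin{enumerate}
\item[(K1)] $K_{ji}=0$ whenever $i\notin S_j$;
\item[(K2)] $K_{ji}$ has rank $a_j$ whenever $i\in B_j$;
\item[(K3)] $K$ has full row rank.
\end{enumerate}
The first lemma is the standard key construction \cite{PB}, combined over primes as in MacNeish's product \cite{MacNeish}.

\begin{lemma}\label{lem:key}
If there is a $p$-key for every prime $p$, then there is a design.
\end{lemma}

\begin{proof}
Identify $[n_i]$ with the group $\prod_p\F_p^{b_i}$ and $[q_j]$ with $\prod_p\F_p^{a_j}$, where the exponents depend on $p$. Let the $p$-component of $F_j(x)$ be $\sum_iK_{ji}x_i^{(p)}$, where $K$ is the $p$-key and $x_i^{(p)}$ is the $p$-component of $x_i$. The fibres of a surjective homomorphism have equal size. So (K1), (K2) and (K3) give (D1), (D2) and (D3), respectively.
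\end{proof}

By (A1), $a_j\le b_i$ whenever $i\in B_j$. For $p=2$, the critical pairs are exactly those with $i\in B_j$ and $a_j=b_i=1$. Each corresponds to a single position in $K$, which we also call critical. Condition (K2) forces the entry there to be $1$.

\begin{lemma}\label{lem:hall}
Suppose that the critical graph is a forest. Then there is a matrix satisfying (K1) and (K3) which, if $p=2$, has a $1$ in every critical position.
\end{lemma}

\begin{proof}
Call a position {\em allowed} if it lies in a block $K_{ji}$ with $i\in S_j$. Take any set of rows, and let $J$ be the set of treatment factors to which they belong. There are at most $\sum_{j\in J}a_j$ of these rows, and they have allowed positions in $\sum_{i\in S(J)}b_i$ columns. By (A2) the second sum is at least the first. Hall's theorem therefore matches the rows to distinct columns through allowed positions. If $p$ is odd, put $1$ in the matched positions and $0$ elsewhere.

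Let $p=2$, and consider the square submatrix on the matched columns. Put $1$ in its critical positions, distinct indeterminates in its other allowed positions, and $0$ elsewhere. Its determinant is a sum of monomials, one for each perfect matching of allowed positions. If two matchings gave the same monomial, their symmetric difference would be a union of cycles of critical positions. There are no such cycles, so the determinant is a non-zero multilinear polynomial. Such a polynomial is non-zero for some choice of values in $\F_2$. Make this choice. In the unmatched columns put $1$ in the critical positions and $0$ elsewhere.
\end{proof}

The other blocks can now be repaired one at a time.

\begin{lemma}\label{lem:repair}
Let $K$ have full row rank over $\F_p$, and let $X$ be an $a\times b$ submatrix of $K$, where $a\le b$ and $(p,a,b)\ne(2,1,1)$. Then $X$ can be replaced by a matrix of rank $a$ so that $K$ still has full row rank.
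\end{lemma}

\begin{proof}
Suppose that $X$ has rank $\rho<a$. It is enough to increase this rank. Choose a right inverse of $K$. Let $N$ be its $b\times a$ submatrix whose rows correspond to the columns of $X$ and whose columns correspond to the rows of $X$. If $X$ is replaced by $X+\Delta$, then the product of the new matrix with this right inverse has determinant $\det(I_a+\Delta N)$. So we need $\Delta$ to increase the rank of $X$ and to make this determinant non-zero.

Take ${\bf u}$ outside the column space of $X$ and ${\bf w}^T$ outside its row space. Then $X+{\bf u}{\bf w}^T$ has rank $\rho+1$, and the determinant is $1+{\bf w}^TN{\bf u}$. We are done unless
\begin{equation}\label{eq:stuck}
{\bf w}^TN{\bf u}=-1\quad\text{for all such ${\bf u}$ and ${\bf w}$.}
\end{equation}
Assume \eqref{eq:stuck}. Replacing ${\bf u}$ by $-{\bf u}$ shows that $p=2$. If $b-\rho\ge2$, there are three vectors outside the row space that sum to zero, which contradicts \eqref{eq:stuck}. Hence $a=b=\rho+1$, and $a\ge2$ by hypothesis.

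After a change of bases, $X=\mathrm{diag}(1,\dots,1,0)$. Now \eqref{eq:stuck} says that ${\bf w}^TN{\bf u}=w_au_a$ whenever $w_a=u_a=1$. The vectors with last coordinate $1$ span $\F_2^a$, so $N=\mathrm{diag}(0,\dots,0,1)$. Thus $\det(I_a+\Delta N)=1+\Delta_{aa}$. Choose $X+\Delta$ to be a permutation matrix with $0$ in position $(a,a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
We have seen that admissibility is necessary. Conversely, for each prime $p$ start with the matrix from Lemma~\ref{lem:hall}. Apply Lemma~\ref{lem:repair} in turn to the blocks $K_{ji}$ with $i\in B_j$, omitting the critical positions if $p=2$. Each application changes only one block, so the result is a $p$-key. Now apply Lemma~\ref{lem:key}.
\end{proof}

The proof also shows that (A2) can be tested by solving one bipartite matching problem for each prime dividing $\prod_jq_j$.

\begin{example}
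Suppose that factors with $6$, $6$ and $2$ levels are to be regular in the rows and columns of a $6\times12$ array. The critical graph is a star. A $2$-key and a $3$-key are
\[
\left(\begin{array}{c|cc}1&1&0\\1&0&1\\1&1&1\end{array}\right)
\qquad\text{and}\qquad
\left(\begin{array}{c|c}1&1\\1&2\end{array}\right).
\]
\end{example}

\section{Parity obstructions}\label{sec:parity}

Call a function on a product of finite sets {\em odd} if its values are odd integers and its sum along every line, in every direction, is zero. This applies in particular to vectors and matrices. An odd function of no variables is an odd integer. The next lemma is a form of the classical parity argument against orthogonal mates; compare Mann \cite{Mann}.

\begin{lemma}\label{lem:parity}
Let $n\equiv2\pmod4$ and let ${\bf u}_1,\dots,{\bf u}_{2\ell}$ be odd vectors of length $n$. Then $\sum_x{\bf u}_1(x)\cdots{\bf u}_{2\ell}(x)\equiv2\pmod4$.
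\end{lemma}

\begin{proof}
Odd integers satisfy $\prod_\alpha u_\alpha\equiv1+\sum_\alpha(u_\alpha-1)\pmod4$. So the sum is congruent to $n-2\ell n$, and hence to $2$.
\end{proof}

In particular, for such $n$, the product of an odd $n\times n$ matrix with an odd vector or matrix is twice an odd vector or matrix. More generally, the parity is preserved along any forest.

\begin{lemma}\label{lem:tree}
Let $q\equiv2\pmod4$, and let $X$ be a finite set of variables, each ranging over $[q]$. Let $f_1,\dots,f_\ell$ be odd functions, each of a subset of $X$. Suppose that each variable occurs in an even number of the functions, and that the incidence graph between functions and variables is a forest. Then the sum of $f_1\cdots f_\ell$ over $[q]^X$ is an odd multiple of $2^{|X|}$. In particular, it is not zero.
\end{lemma}

\begin{proof}
We use induction on $|X|$, the case $X=\emptyset$ being clear. Remove from the forest the functions of at most one variable. The remaining forest has a vertex of degree at most $1$, which must be a variable $x$. If $x$ occurs in no function, summing over $x$ gives the factor $q$, which is twice an odd number.

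Otherwise $x$ occurs in one function $f$, which may have other variables, and in an odd number of functions of $x$ alone. Multiply these functions and sum over $x$. By Lemma~\ref{lem:parity} the result is $2f'$, where $f'$ takes odd values. The line sums of $f'$ vanish because those of $f$ do. Replace the functions involving $x$ by $f'$, and apply the induction hypothesis.
\end{proof}

\subsection{Cycles of Latin squares}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Suppose that \eqref{eq:cycle} is a permutation. Let $\mathcal A_j$ be the set of the $q$ permutation matrices that mark the symbols of $L_j$. Counting the preimages of a point gives
\begin{equation}\label{eq:trace}
\tr(A_1\cdots A_k)=1\quad\text{for all }A_1\in\mathcal A_1,\dots,A_k\in\mathcal A_k.
\end{equation}
Let $V_j$ be the real span of the products $A_1\cdots A_j$, so that $V_0$ is spanned by the identity. Then $V_jA\subseteq V_{j+1}$ for each $A\in\mathcal A_{j+1}$. Hence
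\[
1=\dim V_0\le\dim V_1\le\dots\le\dim V_k\le q^2.
\]
As $k\ge q^2$, there is a $j<k$ with $\dim V_j=\dim V_{j+1}$. Then $V_jA=V_{j+1}$ for every $A\in\mathcal A_{j+1}$. So $V_j$ is invariant under right multiplication by the group $G$ generated by the matrices $A'A^{-1}$ with $A,A'\in\mathcal A_{j+1}$. For fixed $A$ these matrices sum to the all-ones matrix $\one\one^T$, so $G$ is transitive on $[q]$.

Let $H$ be a Sylow $p$-subgroup of $G$. A point stabilizer has index $2p^a$ in $G$, so each orbit of $H$ has size divisible by $p^a$. The size is also a power of $p$, so $H$ has exactly two orbits, both of size $p^a$. Let ${\bf u}$ be $1$ on one orbit and $-1$ on the other. The average of the matrices in $H$ is $(\one\one^T+{\bf u}{\bf u}^T)/q$.

Fix products $C=A_1\cdots A_j$ and $C'=A_{j+1}\cdots A_k$. By \eqref{eq:trace} and linearity,
\[
\tr(XC')=\one^TX\one/q\quad\text{for every }X\in V_j.
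\]
Taking $X=C(\one\one^T+{\bf u}{\bf u}^T)$ gives ${\bf u}^TC'C{\bf u}=0$. But ${\bf u}$ and $C'C{\bf u}$ are odd vectors, which contradicts Lemma~\ref{lem:parity}.
\end{proof}

A representation by partitions \cite{Matus} of the whirl matroid of rank $k$ would give a permutation \eqref{eq:cycle}. So whirls of rank at least $100$ have no such representation on ten symbols, although the whirl $U_{2,4}$ of rank $2$ has one. We recall a statement in \cite{CCB} that all whirls admit the same alphabet sizes as $U_{2,4}$. We have not verified that attribution, but Theorem~\ref{thm:cycle} rules such a statement out.

\section{The case of few blocking factors}\label{sec:few}

We now give a non-linear construction that tolerates cycles in the critical graph, provided that there are few blocking factors. It rests on the cyclic shift, the usual example of a labelling without short fixed-point cycles (see \cite{BBK}).

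\begin{proof}[Proof of Theorem~\ref{thm:few}]
Write $q=2m$ and identify $[q]$ with $\Z_2\times\Z_m$, so that $x_i=(z_i,y_i)$. The treatment factors with an odd number of levels still form an admissible specification if each $n_i$ is replaced by $m$. By Theorem~\ref{thm:forest} we may define them as functions of $y=(y_i)$.

By (A2) and Hall's theorem, there are distinct representatives $\mu(j)\in S_j$ for the two-level factors. Choose $\gamma:\Z_m\setminus\{1\}\to\Z_2$ taking both values equally often. Put $g(z,1)=z$, and $g(z,c)=\gamma(c)$ for $c\ne1$. Then $g$ takes both values equally often on $\Z_2\times\Z_m$. Define
\[
F_j=z_{\mu(j)}+\sum_{i\in S_j\setminus\{\mu(j)\}}g\bigl(z_i,\,y_i-y_{\mu(j)}\bigr).
\]
This satisfies (D1). It is regular in direction $\mu(j)$ because of the first term, and in the other directions of $S_j$ because $g$ is balanced.

Now fix $y$. Each $F_j$ is an affine function of $z$. It involves $z_{\mu(j)}$, and otherwise only variables $z_i$ with $y_i=y_{\mu(j)}+1$. Draw an arc from $\mu(j)$ to each such $i$. The length of a directed cycle would be a multiple of $m$, and there are fewer than $m$ blocking factors. So there is no directed cycle. In a suitable order, the coefficients of the variables $z_{\mu(j)}$ therefore form a unitriangular matrix. Thus for each $y$ the two-level factors take all combinations of values equally often, and (D3) follows.
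\end{proof}

\section{The case $q\equiv2\pmod4$}\label{sec:main}

It remains to construct the counterexamples for Theorem~\ref{thm:main}. The plan is to force any design to behave like the one in Section~\ref{sec:few}, and then to find a cycle that it cannot avoid. Fix $q=2m$ with $m\ge3$ odd, and put $r=\lceil3m\ln m\rceil+1$. Then
\begin{equation}\label{eq:r}
r(1-1/m)^{r-1}\le r/m^3<1.
\end{equation}

Call $c=(j,i)\in[r]\times[r]$ the {\em cell} in row $j$ and column $i$. We define a hypergraph with vertex set $V$. It has a vertex $h_i$ for each column $i$, and three vertices $s_c,t_c,z_c$ for each cell $c$. For each cell $c=(j,i)$ it has the three edges
\[
\{h_i,s_c\},\qquad\{s_c,t_c\},\qquad\{t_c,z_c\},
\]
which we call the {\em links} of $c$. For each row $j$ it has one more edge, $g_j=\{z_{(j,i)}:i\in[r]\}$. There are $3r^2+r$ vertices and equally many edges.

The edges have distinct representatives. For a cell $c$ off the diagonal, represent its links by $s_c,t_c,z_c$. For $c=(i,i)$, represent its links by $h_i,s_c,t_c$, and represent $g_i$ by $z_c$.

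We use two specifications. In both, the blocking factors are crossed.
\begin{itemize}
\item $\Sigma_1$ has a blocking factor with $q$ levels for each vertex $v$. It has a treatment factor $U_v$ with $m$ levels and stratum $\{v\}$ for each vertex $v$, and a treatment factor $F_e$ with $2$ levels and stratum $e$ for each edge $e$.
\item $\Sigma_2$ has the same blocking factors, together with one called $v^*$ with $2q$ levels for each vertex $v$, and one called $e^*$ with $qm$ levels for each edge $e$. Its treatment factors are $U_v,U_v',F_e,F_e'$. They all have $q$ levels, and their strata are $\{v,v^*\}$, $\{v^*\}$, $e\cup\{e^*\}$ and $\{e^*\}$, respectively.
\end{itemize}

\begin{lemma}\label{lem:adm}
Both $\Sigma_1$ and $\Sigma_2$ are admissible.
\end{lemma}

\begin{proof}
Condition (A1) is clear. For (A2), we split the numbers $n_i$ into divisors and share these out, without repetition, so that each treatment factor receives its number of levels from within its own stratum.

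In $\Sigma_1$, the factor $U_v$ takes $m$ from $v$, and $F_e$ takes $2$ from the representative of $e$. In $\Sigma_2$, the blocking factors $v,v^*,e^*$ have $2m,4m,2m^2$ levels. Here $U_v$ takes $m$ from $v$ and $2$ from $v^*$, and $U_v'$ takes $2m$ from $v^*$. Likewise $F_e$ takes $m$ from $e^*$ and $2$ from the representative of $e$, and $F_e'$ takes $2m$ from $e^*$.
\end{proof}

\begin{theorem}\label{thm:none}
Neither $\Sigma_1$ nor $\Sigma_2$ has a design.
\end{theorem}

Suppose from now on that one of them has a design. The next lemma extracts all that we need from it, and lets us treat the two cases together. We write $\E$ for the mean over $x\in[q]^V$, and $\langle\,\cdot\,\rangle$ for the real linear span. Families may have repeated members.

\begin{lemma}\label{lem:families}
There are finite families $\cP_v$ of functions of $x_v$, one for each vertex $v$, and finite families $\cT_e$ of functions of $(x_v)_{v\in e}$, one for each edge $e$, with the following properties.
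\begin{enumerate}
\item[(a)] Members of $\cP_v$ have mean $1/m$ and members of $\cT_e$ have mean $1/2$. Each family sums to a positive constant function.
\item[(b)] Each $\langle\cT_e\rangle$ contains an odd function.
\item[(c)] For all $\phi_v\in\langle\cP_v\rangle$ and $\psi_e\in\langle\cT_e\rangle$,
\begin{equation}\label{eq:product}
\E\Bigl[\prod_v\phi_v\prod_e\psi_e\Bigr]=\prod_v\E\phi_v\prod_e\E\psi_e.
\end{equation}
\item[(d)] All members take values in $\{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Sigma_1$, let $\cP_v$ and $\cT_e$ consist of the indicator functions of the level sets of $U_v$ and $F_e$. Then (a) is clear, and $(-1)^{F_e}$ is odd.

For $\Sigma_2$, each family has one member for each $(y,y')\in[q]^2$. The member of $\cP_v$ counts the values of $x_{v^*}$ for which $(U_v,U_v')=(y,y')$. The member of $\cT_e$ counts the values of $x_{e^*}$ for which $(F_e,F_e')=(y,y')$. The families sum to $2q$ and $qm$. By (D3) their members have means $2q/q^2$ and $qm/q^2$, which gives (a). The function
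\[
\frac12\sum_{x_{e^*}}(-1)^{F_e}(-1)^{F_e'}
\]
lies in $\langle\cT_e\rangle$. Its values are odd by Lemma~\ref{lem:parity}, since $qm\equiv2\pmod4$ and both $F_e$ and $F_e'$ are regular in direction $e^*$. Its line sums vanish, since $F_e$ is regular in each direction $v\in e$ and $F_e'$ does not depend on $x_v$. This gives (b).

In either specification there are as many plots as treatment combinations, namely $q^{|V|}$ or $q^{4|V|}$. So each combination occurs once. That is,
\begin{equation}\label{eq:one}
\sum_{x\in[q]^V}\prod_vP_v\prod_eT_e=1\quad\text{for all }P_v\in\cP_v,\ T_e\in\cT_e.
\end{equation}
Since $q^{-|V|}=m^{-|V|}2^{-|V|}$, this is \eqref{eq:product} for members of the families. Multilinearity gives (c). Finally, suppose that some member is at least $2$ at a point $x$. By (a), every other family has a member that is positive at $x$. This contradicts \eqref{eq:one}, so (d) holds.
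\end{proof}

Every span contains the constants, so we may omit any of the factors in \eqref{eq:product}.

Each member of $\cP_v$ is the indicator of a $2$-subset of $[q]$. We identify it with that subset and call it a {\em pair at $v$}. By (a), the pairs at $v$ form a regular multigraph of positive degree on $[q]$. A regular bipartite multigraph of positive degree has a perfect matching, so we have the following observation.
\begin{quote}
(M) If some $0$--$1$ vector takes both values on every pair at $v$, then $[q]$ can be partitioned into $m$ pairs at $v$.
\end{quote}

Let $e=\{v,w\}$ be a link, and regard $T\in\cT_e$ as a $q\times q$ matrix. For pairs $P$ at $v$ and $Q$ at $w$, the $2\times2$ submatrix $T[P,Q]$ is a {\em patch}. By \eqref{eq:product} it contains $q^2/(2m^2)=2$ ones. If these share the same value of $x_v$, we say that the patch {\em fixes $v$}, and similarly for $w$. Otherwise the patch is a permutation matrix, and we call it {\em diagonal}.

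\subsection{Three types of cell}

For a cell $c=(j,i)$, let $W_c$ be the span of the matrices
\[
A_1D_1A_2D_2A_3D_3.
\]
Here $A_1,A_2,A_3$ lie in the spans $\langle\cT_e\rangle$ of the three links of $c$, in order. The matrices $D_1,D_2,D_3$ are diagonal, with diagonals in $\langle\cP_{s_c}\rangle,\langle\cP_{t_c}\rangle,\langle\cP_{z_c}\rangle$. We regard a matrix in $W_c$ as a function of $(x_{h_i},x_{z_c})$. The space $W_c$ contains the all-ones matrix. If $E_1,E_2,E_3$ are odd matrices for the three links, it also contains $E_1E_2E_3/4$, which is odd by Lemma~\ref{lem:parity}. Summing over all the variables $x_{s_c}$ and $x_{t_c}$ in \eqref{eq:product} gives
\begin{equation}\label{eq:reduced}
\E\Bigl[\prod_cM_c\prod_j\psi_j\Bigr]=\prod_c\E M_c\prod_j\E\psi_j
\quad\text{for all }M_c\in W_c,\ \psi_j\in\langle\cT_{g_j}\rangle.
\end{equation}

Call $c$ {\em forward} if some patch of its middle link fixes $t_c$. Call it {\em backward} if it is not forward and some such patch fixes $s_c$. Call it {\em rigid} otherwise.

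\begin{lemma}\label{lem:types}
Let $c$ be a cell.
\begin{enumerate}
\item[(a)] If $c$ is rigid, then ${\bf u}{\bf w}^T\in W_c$ for some odd vectors ${\bf u},{\bf w}$.
\item[(b)] If $c$ is backward, then ${\bf u}\one^T\in W_c$ for some odd vector ${\bf u}$.
\item[(c)] If $c$ is forward, then $\one{\bf w}^T\in W_c$ for some odd vector ${\bf w}$. Moreover, we can choose pairs at $s_c,t_c,z_c$ and members of the families of the last two links so that their product $\Theta_c$ is the indicator of an event
\[
x_{s_c}\in P,\qquad x_{t_c}=y,\qquad x_{z_c}=y_c,
\]
where $P$ is a pair and $y,y_c\in[q]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D_P$ for the diagonal matrix of a pair $P$.

(a) Fix a member $T$ for the middle link. All its patches are diagonal. Applying (M) to a column and to a row of $T$, we partition $[q]$ into pairs at $s_c$, and also into pairs at $t_c$. Let ${\bf f}$ take the values $1$ and $-1$ on each pair of the first partition, and let ${\bf f}'$ do so on each pair of the second. For pairs $P,Q$ from the two partitions, $2T-\one\one^T$ agrees with $\pm{\bf f}{\bf f}'^T$ on $P\times Q$. Hence
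\[
{\bf f}{\bf f}'^T=\sum_{P,Q}\pm D_P(2T-\one\one^T)D_Q.
\]
So $W_c$ contains $(E_1{\bf f}/2)({\bf f}'^TE_3/2)$. Both vectors are odd by Lemma~\ref{lem:parity}.

(b) Suppose that both ones of $T[P,Q]$ lie in row $y$. Then $E_1D_PTD_Q\one\one^T=2{\bf u}\one^T$, where ${\bf u}$ is column $y$ of $E_1$.

(c) Suppose that both ones of $T[P,Q]$ lie in column $y$. Then $\one\one^TD_PTD_QE_3=2\cdot\one{\bf w}^T$, where ${\bf w}^T$ is row $y$ of $E_3$. Next take any member $T'$ for the last link and any pair $R$ at $z_c$. Let $\Theta_c$ be the product of the functions $P,T,Q,T',R$. By \eqref{eq:product}, its sum over its three variables is $q^3/(4m^3)=2$. This sum also equals $2\sum_{y'\in R}T'(y,y')$. So exactly one $y_c\in R$ has $T'(y,y_c)=1$, as required.
\end{proof}

The parity lemma for forests now determines the type of every cell.

\begin{lemma}\label{lem:pattern}
The columns can be renumbered so that every cell on the diagonal is backward and every other cell is forward.
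\end{lemma}

\begin{proof}
Let $\mathcal F$ and $\mathcal B$ be the sets of forward and backward cells. Regard cells as edges of the complete bipartite graph between rows and columns. For $Y\subseteq\mathcal F\cup\mathcal B$, we define $r+r^2$ linear forms over $\F_2$ in the $r+r^2$ unknowns $X_i$ and $Z_c$. Row $j$ has the form $\sum_iZ_{(j,i)}$. The cell $c=(j,i)$ has the form
\[
\begin{cases}
Z_c&\text{if }c\in\mathcal F\setminus Y,\\
X_i&\text{if }c\in\mathcal B\setminus Y,\\
X_i+Z_c&\text{if $c\in Y$ or $c$ is rigid.}
\end{cases}
\]

\textbf{Step 1:} If $Y$ is a forest, then the forms are linearly independent.

Suppose that a non-empty collection of the forms sums to zero. For each row $j$ in the collection, let $\psi_j\in\langle\cT_{g_j}\rangle$ be odd. For each cell $c$ in the collection, let $M_c\in W_c$ be an odd matrix if $c\in Y$, and the rank one matrix from Lemma~\ref{lem:types} otherwise. Let all other $\psi_j$ and $M_c$ be the constant $1$. The right side of \eqref{eq:reduced} is then zero.

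On the left side, view each rank one matrix as one or two odd functions of a single variable. The odd functions attached to a form involve $x_{h_i}$ exactly when the form involves $X_i$, and $x_{z_c}$ exactly when it involves $Z_c$. So every variable occurs in an even number of them. A cycle in their incidence graph could use only the functions $\psi_j$ and the matrices $M_c$ with $c\in Y$, and would give a cycle in $Y$. By Lemma~\ref{lem:tree}, the left side of \eqref{eq:reduced} is not zero. This contradiction proves Step 1.

\textbf{Step 2:} We compute the determinant of the forms.

In a non-zero term of the determinant, each row form is matched to some $Z_c$. The form of that cell must then be matched to its $X_i$, and every other cell form to its own $Z_c$. The cells chosen by the rows make up a perfect matching $\pi$ between rows and columns. Such a $\pi$ gives a non-zero term exactly when $Y$ contains the set
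\[
Y(\pi)=(\pi\cap\mathcal F)\cup(\mathcal B\setminus\pi).
\]
Let $N(Y)$ be the number of perfect matchings $\pi$ with $Y(\pi)\subseteq Y$. By Step 1, $N(Y)$ is odd whenever $Y$ is a forest. In particular $N(\emptyset)\ne0$, so $\mathcal B$ is contained in a perfect matching. Renumber the columns so that $\mathcal B$ lies on the diagonal.

\textbf{Step 3:} For distinct $a,b\in[r]$, the cells $(a,a),(b,b)$ are backward and the cells $(a,b),(b,a)$ are forward.

Put $\mathcal B_0=\mathcal B\setminus\{(a,a),(b,b)\}$ and $Y_0=(\mathcal F\cup\mathcal B)\setminus\mathcal B_0$. Then $N(Y_0)$ counts the perfect matchings containing $\mathcal B_0$. So $N(Y_0)=(r-|\mathcal B_0|)!$, which is even. Choose a minimal $Y\subseteq Y_0$ with $N(Y)$ even. By Step 2, $Y$ contains a cycle. By inclusion--exclusion and minimality, the number of $\pi$ with $Y(\pi)=Y$ is congruent modulo $2$ to
\[
\sum_{Y'\subseteq Y}N(Y')\equiv2^{|Y|}-1\equiv1.
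\]
So $Y=Y(\pi)$ for some $\pi$. Since $Y\subseteq Y_0$, the only cells of $Y$ that can lie outside $\pi$ are $(a,a)$ and $(b,b)$. At least half the edges of any cycle lie outside the matching $\pi$. So the cycle in $Y$ consists of $(a,a),(b,b)\in Y\setminus\pi$ and $(a,b),(b,a)\in Y\cap\pi$. Finally, $Y\setminus\pi\subseteq\mathcal B$ and $Y\cap\pi\subseteq\mathcal F$.
\end{proof}

\subsection{Closing a cycle}

Number the columns as in Lemma~\ref{lem:pattern}. For each cell $c$ off the diagonal, fix $\Theta_c$ and $y_c$ as in Lemma~\ref{lem:types}(c). For distinct $a,b\in[r]$, let $\Pi_{ab}$ be the directed path
\[
h_a,\ s_{(b,a)},\ t_{(b,a)},\ z_{(b,a)},\ z_{(b,b)},\ t_{(b,b)},\ s_{(b,b)},\ h_b.
\]
Six of its seven steps are links, and so already have families of matrices. For the central step, we take the matrices obtained from the members of $\cT_{g_b}$ by setting $x_{z_c}=y_c$ for every cell $c$ of row $b$ other than $(b,a)$ and $(b,b)$. The span of this family also contains an odd matrix. At each step, we index rows by the earlier vertex and columns by the later one.

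If $a_1,\dots,a_\ell$ are distinct and $\ell\ge2$, then the paths $\Pi_{a_1a_2},\dots,\Pi_{a_\ell a_1}$ join up to form a directed cycle on $7\ell$ distinct vertices. We call this a {\em circuit}.

\begin{lemma}\label{lem:circuit}
Choose a pair at each of $\alpha$ vertices of a circuit, and a member of the family at each of $\beta$ of its steps. Then the product of the chosen functions has mean $m^{-\alpha}2^{-\beta}$.
\end{lemma}

\begin{proof}
Replace each chosen matrix of a central step by the member of $\cT_{g_b}$ from which it came. Multiply by $\Theta_c$ for each cell $c$ whose variable $x_{z_c}$ was fixed in obtaining these matrices. No family is used twice, so by \eqref{eq:product} the new product has mean $m^{-\alpha}2^{-\beta}\prod_c\E\Theta_c$. The functions $\Theta_c$ involve disjoint sets of variables, none of them on the circuit, and $\Theta_c$ forces $x_{z_c}=y_c$. So this mean is also $\prod_c\E\Theta_c$ times the required mean. Each $\E\Theta_c$ is positive, and the lemma follows.
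\end{proof}

In particular, the patches of a central step also contain exactly two ones, and we use the same terms for them as for links.

\begin{lemma}\label{lem:direction}
No patch of any step of $\Pi_{ab}$ fixes the earlier vertex of that step.
\end{lemma}

\begin{proof}
Suppose that a step $\sigma$ has such a patch. Consider the circuit formed by $\Pi_{ab}$ and $\Pi_{ba}$. By Lemma~\ref{lem:pattern}, the middle link of each of its four cells has a patch that fixes its later vertex. One of these four links, say $\tau$, has no vertex in common with $\sigma$. Follow the circuit from $\tau$ to $\sigma$ inclusive. This gives a path with $\beta$ steps, say, and $\beta+1$ distinct vertices.

Choose pairs and matrices along this path so as to give the two specified patches at its ends. By Lemma~\ref{lem:circuit}, the number of assignments to its variables at which the product equals $1$ is
\[
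q^{\beta+1}m^{-(\beta+1)}2^{-\beta}=2.
\]
But the first patch does not depend on the first variable, and the last patch does not depend on the last. Each of these two variables can be changed freely within its pair, so the number of assignments is divisible by $4$. This is a contradiction.
\end{proof}

Every patch on these paths is therefore diagonal or fixes the later vertex. In both cases each row of the patch contains a single one. So each row of a matrix of a step takes both values on every pair at the later vertex. Every vertex of $\Pi_{ab}$ is the later vertex of a step of $\Pi_{ab}$ or $\Pi_{ba}$. By (M), we may fix for each such vertex $v$ a partition $\cM_v$ of $[q]$ into $m$ pairs at $v$.

\begin{lemma}\label{lem:follow}
For distinct $a,b\in[r]$ there is a map $\rho_{ab}:\cM_{h_b}\to\cM_{h_a}$ with the following property. For each $Q\in\cM_{h_b}$, we can choose pairs and matrices along $\Pi_{ab}$, beginning with the pair $\rho_{ab}(Q)$ and ending with $Q$, so that all seven patches are diagonal.
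\end{lemma}

\begin{proof}
Consider a step from $v$ to $w$, and let $Q\in\cM_w$. We claim that $T[P,Q]$ is diagonal for some $P\in\cM_v$ and some matrix $T$ of the step. If not, all these patches fix $w$. Take $y\in Q$. Then column $y$ of every $T$ is constant on each $P\in\cM_v$. The same holds for the odd matrix in their span. The sum of that column is then twice a sum of $m$ odd integers. It cannot be zero, since $m$ is odd. This proves the claim. Now apply the claim seven times, working backwards from $h_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Following \cite{Akrami}, choose $Q_a\in\cM_{h_a}$ independently and uniformly at random for each $a\in[r]$. Draw an arc from $a$ to $b$ when $Q_a=\rho_{ab}(Q_b)$. A given $b$ has no incoming arc with probability $(1-1/m)^{r-1}$. By \eqref{eq:r}, there is a choice for which every $b$ has an incoming arc. The digraph then has a directed cycle $a_1,\dots,a_\ell$.

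By Lemma~\ref{lem:follow}, we can choose pairs and matrices all round the corresponding circuit so that every patch is diagonal. By Lemma~\ref{lem:circuit}, their product equals $1$ at exactly
\[
q^{7\ell}m^{-7\ell}2^{-7\ell}=1
\]
assignment to the variables of the circuit. In this assignment, replace the value of every variable by the other element of its pair. Since every patch is diagonal, the product is still $1$. This gives a second such assignment, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q\not\equiv2\pmod4$. If all blocking factors have $q$ levels, there is no critical pair. If all treatment factors have $q$ levels, then either $q$ is odd, or (A1) shows that $4$ divides $n_i$ whenever $i\in B_j$. Again there is no critical pair. So Theorem~\ref{thm:forest} gives (i) and (ii).

If $q=2$, both statements fail because there are no two orthogonal Latin squares of order $2$. If $q\equiv2\pmod4$ and $q\ge6$, then by Lemma~\ref{lem:adm} and Theorem~\ref{thm:none}, $\Sigma_2$ is a counterexample to (i) and $\Sigma_1$ is a counterexample to (ii).
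\end{proof}

\end{document}
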